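# Tight Communication Time Bounds for Weighted Reservoir Sampling on Single-Ported Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hübschle-Schneider and Sanders maintain a weighted sample of size $k$ from mini-batches arriving at $p$ processors by selecting the $k$ smallest of a set of random keys. This costs $O(\log^2(kp))$ message start-ups per batch. We determine, up to constant factors, how far the expected communication time of a worst-case batch can be reduced. Our machine is synchronous and single-ported without message collisions, weights are one-word integers, and local work is not counted. For example, let words have $\Theta(\log k)$ bits, let the start-up cost $\alpha$ be comparable to the cost of sending a word, and let $2\le p\le\operatorname{polylog}k$. Then selecting the keys takes time $\Theta(\alpha\log p\,\log\log k)$, even if all weights are equal. The best sampler of any kind takes time $\Theta(\alpha\log p\,\log\log\log k)$, even if all weights are within a factor of two. Uniform sampling takes time $\Theta(\alpha\log p)$, so weights make the problem strictly harder.

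## 1 Introduction

A random sample is a basic summary of a data stream that is too large to keep. When the stream is spread over many processing elements (PEs), the sample can stay spread over them as well. No item has to cross the network, but the PEs must agree on how much each of them contributes.

Hübschle-Schneider and Sanders [8] reach this agreement by selection. Each item gets a random key, and after each mini-batch the PEs find the $k$-th smallest key. Selection is the only communication in their algorithm. For general inputs they bound its latency by $O(\alpha\log^2(kp))$, and they name a smaller recursion depth as a goal for future work. The natural target is $O(\alpha\log p)$, the cost of one reduction. They attain it when the sample size may vary by a constant factor.

We ask how fast the selection can be made, and whether a sampler gains anything by avoiding it.

### 1.1 Problem Definition

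Items with weights $w_i$ arrive in batches that are split arbitrarily among the PEs. A *weighted sample* of size $k$ results from $k$ successive draws, each of which picks a remaining item with probability proportional to its weight. If there are fewer than $k$ items, all are taken. After each batch, every PE has to know which of its own items belong to the current sample. A *sampler* has *error* $\epsilon$ if, after each batch, its output is within total variation distance $\epsilon$ of a weighted sample of all items so far.

In *key selection*, each item comes with an independent exponential key of rate $w_i$, known only to its PE. The output must be the $k$ items with the smallest keys, and the error is the probability that it is not. A key selection algorithm may exploit the distribution of the keys and send arbitrary messages.

The cost of an algorithm is its expected communication time for a batch, maximized over streams and batches.

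### 1.2 Results

Let $m$ be the number of bits that can be sent in the time $\alpha$ of one start-up. With logarithms to base 2, put

$$L=\log k,\qquad \lambda=\frac{2m\log p}{L},\qquad Q=\log\Big(2+\frac{L}{\log(pm)}\Big),\qquad R=\log\Big(2+\frac{\log L}{\log\lambda}\Big).$$

In the model of Section 3, the optimal costs for all $k,p\ge2$ are as follows.

| Problem | Optimal cost | Lower bound | Upper bound |
|---|---|---|---|
| Key selection | $\Theta(\alpha Q\log p)$ | Theorem 4 | Theorem 11 |
| Weighted sampling | $\Theta(\alpha R\log p)$ | Theorem 7 | Theorem 12 |
| Uniform sampling | $\Theta(\alpha\log p)$ | Corollary 2 | known [18] |

The lower bounds allow error $1/10$, shared randomness and unlimited memory. The algorithms have error at most $2^{-\omega}$ for word size $\omega$, and store only the sample and the current batch.

Our main contribution is the first two lower bounds. Both are products: some number of rounds is needed, and each round costs as much as a global reduction, however the messages are routed or overlapped.

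## 2 Related Work

**Reservoir Sampling.** Random keys for weighted reservoirs are due to Efraimidis and Spirakis [6]. The best bounds we know for exact sample size in the distributed mini-batch model are those of [8, 10], which build on [9]. Besides latency $O(\alpha\log^2(kp))$, they include communication time $O((\beta k+\alpha)\log p)$, where $\beta$ is the cost per word. Sanders et al. [18] draw uniform samples in time $O(\alpha\log p)$ by splitting the sample size along a tree. Jayaram et al. [11] give tight bounds on the total number of messages when a coordinator must hold the weighted sample.

**Selection.** Kuhn, Locher and Wattenhofer [12] prove an $\Omega(D\log_D n)$ bound in networks of diameter $D$, for algorithms that only compare items. An $\Omega(\log\log n)$ bound on passes or rounds is known for the median of worst-case values that are randomly ordered [3] or randomly partitioned [2]. In Theorem 4 the values themselves are independent and uniform, the network is complete, and the bound gains a factor $\log p$.

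Section 3.3.1 of [8] states latency $O(\alpha\log p)$ for independent, identically distributed keys, without restricting $k$. Theorem 4 shows that in our model this requires $k\le(pm)^{O(1)}$. The underlying analysis [17] treats $O(p\log p)$ items.

**Techniques.** The equation that locates the threshold of a weighted sample goes back to Rosén [16]. Luo and Tsitsiklis [13] count the smooth real-valued messages needed to find a root of a sum of two polynomials, whereas we need bounds on rounds at finite precision. Our induction is in the spirit of round elimination [14], and Lemma 1 is the argument of Cook, Dwork and Reischuk [4]. The algorithms borrow from sign tests for sums [15, 19], variable-precision root finding [1], interpolation search [20] and two-pivot selection [7].

## 3 Preliminaries

**Machine Model.** There are $p\ge2$ PEs, and $k\ge2$. A word has $\omega$ bits, where $2^\omega\ge10kp$. All weights and the length of the stream are positive integers of size at most $2^\omega$. As in [8], communication is single-ported and a message of $\ell$ words costs $\alpha+\beta\ell$. We assume $\alpha\ge\beta$.

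We make this model precise as follows. Time is divided into synchronous *steps* of length $\alpha$. In a step, each PE may send at most $m=\omega\lceil\alpha/\beta\rceil$ bits to one PE of its choice. Thus $\ell$ words take time $\Theta(\alpha+\beta\ell)$. No PE may be addressed twice in one step, whatever the input and the random choices. Addressees may depend on the data, and silence may carry information. Local computation is free and exact on real numbers. Note that $m\ge\max(L,\log p)$, so $\lambda\ge2\log p\ge2$.

**Collective Communication.** By pipelining along a tree, a broadcast or a sum of integer vectors with $z$ bits takes $O(\log p+z/m)$ steps. Short fields are packed together. Long fields are cut into words, and their carries are propagated at the end. A *collective* is such an operation on $O(m\log p)$ bits, so it takes $O(\log p)$ steps.

**Keys.** If item $i$ has an independent exponential key $v_i$ of rate $w_i$, then the $k$ smallest keys form a weighted sample [6, 8]. A key conditioned on $v_i\le T$ is *truncated at $T$*. Its density is decreasing and at most $w_i+1/T$. In particular,

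$$\mathbf P[v_i\le t\mid v_i\le t']\ge t/t'\qquad\text{for }0<t\le t'. \tag{1}$$

## 4 Lower Bounds

The plan is to show that a correct output reveals a threshold $\theta$ to high precision, while the PEs can improve their knowledge of $\theta$ only gradually. Section 4.1 shows that a PE cannot hear from everybody in fewer than $\log_4p$ steps. Section 4.2 bounds the progress made in that time. Sections 4.3 and 4.4 apply this bound to our two problems.

### 4.1 The Spread of Influence

Consider a deterministic algorithm whose input $x=(x_1,\dots,x_p)$ ranges over a product set. The *state* of a PE consists of its input and everything it has received. PE $h$ *affects* PE $j$ at time $t$ on $x$ if $h=j$, or if some change of $x_h$ alone changes the state of $j$ after $t$ steps. We include the proof from [4] because our inputs are not bits.

**Lemma 1.** *On any input, at most $4^t$ PEs affect a given PE at time $t$.*

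*Proof.* This holds for $t=0$. Suppose it holds for $t$, and put $A=4^t$. Let $H$ be the set of PEs that affect $j$ on $x$ at time $t+1$ but not at time $t$. Each of them can change what $j$ receives in step $t+1$. We show $|H|\le3A$. In the rest of the proof, "affects" refers to time $t$.

Suppose some PE $q$ sends to $j$ in this step on $x$. A change that leaves the state of $q$ intact leaves this message intact, and no second message can arrive. So every member of $H$ affects $q$, and $|H|\le A$.

Otherwise, choose for each $h\in H$ an input $x^h$ that differs from $x$ only at $h$ and on which some PE $q_h$ sends to $j$. Then $h$ affects $q_h$ on $x$, so at most $A$ members of $H$ share a sender. Hence at least $|H|(|H|-A)/2$ unordered pairs $\{h,h'\}$ have $q_h\ne q_{h'}$. When both changes are made, these two PEs cannot both send to $j$. So $h'$ affects $q_h$ on $x^h$, or $h$ affects $q_{h'}$ on $x^{h'}$. At most $|H|A$ pairs have this property, and $|H|\le3A$ follows. ∎

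The next statement is the usual consequence for randomized algorithms (cf. [5]).

**Corollary 2.** *Every sampler with error at most $1/10$ has cost $\Omega(\alpha\log p)$, even for unit weights.*

*Proof.* Let $t$ be ten times the cost in steps, rounded down. Give $k$ items to PE 1 and none to the others. With probability at least $0.8$, PE 1 has decided by time $t$ to keep them all. If one other PE $h$ also gets $9k$ items, this probability is at most $0.2$. So, over the random choices, each $h\neq 1$ affects PE 1 on the first input with probability at least $0.6$. Lemma 1 gives $4^t\ge1+0.6(p-1)\ge\sqrt p$. ∎

A key selection algorithm is a sampler, so the corollary applies to it too.

### 4.2 Guessing a Threshold

Let the inputs $x_1,\dots,x_p$ be independent random variables. Let $\theta(x)$ be a number in a fixed interval $I$. We allow $\theta(x)$ to be undefined, in which case every guess counts as wrong. Guesses may be assumed to lie in $I$.

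Cut the execution of a deterministic algorithm into $r$ *phases* of $\tau=\lceil\log_4p\rceil$ steps. Let $\sigma_j^i$ record the messages sent by PE $j$ in the first $i$ phases, with their times and addressees. A PE has at most $1+p2^{m+1}\le2^{3m}$ choices per step. So $\sigma_j^i$ takes at most $2^K$ values, where

$$K=3m\tau r .$$

The *view without $j$* is $V_j^i=(x_{-j},\sigma_j^i)$, where $x_{-j}$ lists all inputs except $x_j$. By simulation, it determines all messages of the first $i$ phases and the states of all PEs other than $j$.

We use two quantities.

* $\varepsilon_i(\delta)$ is the supremum of $\mathbf P[\,|g(V_j^i)-\theta|\le\delta\,]$ over all $j$ and all functions $g$.
* $\nu(d,\delta,\delta')$ is the supremum of
$$\mathbf P_{x_j}\big[\,|\theta(x_j,y_\ell)-g_\ell|\le\delta'\text{ for all }\ell=1,\dots,d\,\big]$$
over all $j$, all values $y_1,\dots,y_d$ of $x_{-j}$, and all $g_1,\dots,g_d\in I$ that are pairwise more than $\delta/2$ apart.

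If a PE is uncertain about $\theta$ at scale $\delta$, its messages have to be useful for many well-separated values of $\theta$ at once. When $\nu$ is small, any fixed message can do this for very few of its inputs. The following lemma makes this precise.

**Lemma 3.** *For $i<r$, $\delta'\le\delta/2$, $d\ge2$ and $\eta>0$,*

$$\varepsilon_{i+1}(\delta')\le p\Big((d-1)\,\varepsilon_i(\delta)+\eta+4^K\eta^{-d}\,\nu(d,\delta,\delta')\Big).$$

*Proof.* Fix $j$ and a guess $g(V_j^{i+1})$. The inputs that produce a given transcript of the first $i$ phases form a product set $Y_1\times\dots\times Y_p$. Conditioned on $V_h^i$, the input $x_h$ has its original distribution restricted to $Y_h$.

For $h\ne j$, let $E_h$ be the event that $\sigma_j^{i+1}(x_{-h},y)$ is the same for almost all $y\in Y_h$. The view $V_h^i$ determines whether $E_h$ holds. The messages of $j$ in phase $i+1$ depend only on its state after $\tau-1$ steps of that phase, and $4^{\tau-1}<p$. Lemma 1, applied to this phase on the product set, shows that some $E_h$ always holds. It therefore suffices to fix $h$ and show that the expression in parentheses bounds the probability that $E_h$ holds and the guess is correct.

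Let $z$ list the inputs of all PEs except $j$ and $h$. Together with $z$, a value $(\sigma,\sigma')$ of $(\sigma_j^{i+1},\sigma_h^i)$ determines the transcript of the first $i$ phases, and hence $Y=Y_h$. It also determines a guess $g(y)=g(z,y,\sigma)$ for every $y\in Y$. Neither depends further on $x_j$.

For an arbitrary $x_j$, call $y\in Y$ *good* if $|\theta(z,x_j,y)-g(y)|\le\delta'$. Call $x_j$ *rich* for $(z,\sigma,\sigma')$ if, for every set of at most $d-1$ points, a random $y\in Y$ has probability more than $\eta$ of being good with $g(y)$ more than $\delta/2$ away from all these points.

*Rich inputs are rare.* Draw $y_1,\dots,y_d$ independently from $Y$. If $x_j$ is rich, then with probability at least $\eta^d$ all are good and their guesses are pairwise more than $\delta/2$ apart. For fixed $y_1,\dots,y_d$, an unconditioned random $x_j$ has this property with probability at most $\nu$. So $x_j$ is rich with probability at most $\nu\eta^{-d}$. Since $x_j$ is independent of $z$, it is rich for some pair $(\sigma,\sigma')$ with probability at most $4^K\nu\eta^{-d}$.

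*Other inputs yield an earlier guess.* Condition on a view $V_h^i=(z,x_j,\sigma')$ for which $E_h$ holds. This view determines $\sigma$, and the guess is correct exactly if $x_h$ is good. If $x_j$ is not rich for $(z,\sigma,\sigma')$, choose at most $d-1$ points that witness this. They are functions of $V_h^i$. Outside an event of conditional probability at most $\eta$, a correct guess implies that $\theta$ is within $\delta/2+\delta'\le\delta$ of one of them. Averaged over all views, the latter has probability at most $(d-1)\varepsilon_i(\delta)$. ∎

Both applications end in the same way. Suppose that a correct output lets PE 1 guess $\theta$ within $\delta$ with probability $1-o(1)$, and that $\varepsilon_r(\delta)=o(1)$ for all deterministic algorithms. Then every algorithm with error at most $1/10$ needs more than $r\tau/10$ expected steps. Otherwise, by Markov's inequality, PE 1 would have a correct guess after $r$ phases with probability at least $0.8-o(1)$. We could fix the random choices so that this remains true. Since $V_2^r$ determines the state of PE 1, this would contradict $\varepsilon_r(\delta)=o(1)$.

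### 4.3 Selection from Independent Keys

For random keys, $\nu$ is small because the number of keys between two guesses fluctuates by about the square root of their distance.

**Theorem 4.** *Key selection with error at most $1/10$ has cost $\Omega(\alpha Q\log p)$, even for unit weights. If $Q$ exceeds a suitable constant, this holds for a single batch with $\lceil2k/p\rceil$ items on every PE.*

*Proof.* By Corollary 2 we may assume that $Q$ exceeds a large constant. Then $k$ is large and $p\le k^{1/4}$. Give each PE $N=\lceil2k/p\rceil$ items. After a monotone transformation, their keys are uniform in $[0,N]$. The input $x_j$ is the list of keys of PE $j$.

Call $x_j$ *regular* if every subinterval of length $s\ge L^2$ contains between $s/2$ and $2s$ of its keys. By Chernoff bounds for intervals with integer endpoints, all inputs are regular with probability $1-o(1)$. In that case let $\theta$ be the $k$-th smallest key, and otherwise leave it undefined. Since $pN/3\le k\le pN/2$, we have $\theta\in I=[N/6,3N/4]$. The largest selected key of PE 1 is within $L^2$ of $\theta$.

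We claim that

$$\nu(d,\delta,\delta')\le\big(15p\,\delta'/\sqrt\delta\big)^d\qquad\text{if }L^2\le\delta'\le\delta/2\text{ and }\delta\le N/3. \tag{2}$$

Sort the guesses and put $g_0=0$. If $|\theta-g_\ell|\le\delta'$, the total number of keys up to $g_\ell$ is within $2p\delta'$ of $k$. So the number of keys of PE $j$ up to $g_\ell$ lies in a set of at most $5p\delta'$ integers determined by $g_\ell$ and $y_\ell$.

Expose these counts from left to right. Put $s=g_\ell-g_{\ell-1}$ and $s'=N-g_\ell$. Both are at least $\delta/2$. The $\ell$-th increment is binomial with success probability $s/(s+s')$. It has at least $(s+s')/2$ trials, unless the exposed counts already rule out regularity. Its variance is then at least $ss'/(2(s+s'))\ge\delta/8$. No value of a binomial variable has probability greater than the reciprocal of its standard deviation. Each $\ell$ thus contributes a factor of at most $5p\delta'\sqrt{8/\delta}$, which proves (2).

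Now set $r=\lfloor Q/4\rfloor$, $\delta_i=(N/3)^{4^{-i-1}}$ and $\eta_i=\delta_i^{-1/4}$. We have $\log(N/3)\ge L/2=(2^{Q-1}-1)\log(pm)$ and $\log(pK)=O(r\log(pm))$. For large $Q$ this gives $\delta_r\ge(pK)^8$. In particular, $\delta_r\ge L^2$ and $\eta_i\le(pK)^{-2}$ for all $i\le r$. By (2),

$$\nu(d,\delta_{i-1},\delta_i)\le(15p/\delta_i)^d\le\eta_i^{2d}\qquad(0\le i\le r).$$

Write $\varepsilon_i=\varepsilon_i(\delta_i)$. The case $d=1$, $i=0$ gives $\varepsilon_0\le\eta_0^2$. Lemma 3 with $d=K+1$ and $\eta=\eta_{i+1}$ gives

$$\varepsilon_{i+1}\le p\,(K\varepsilon_i+2\eta_{i+1}).$$

Since $\eta_i=\eta_{i+1}^4$, induction yields $\varepsilon_i\le3p\eta_i$. Thus $\varepsilon_r\le3/K^2=o(1)$, and more than $r\tau/10=\Omega(Q\log p)$ expected steps are needed. ∎

### 4.4 Arbitrary Samplers

A sampler need not fix its keys in advance, so the fluctuations used above are no obstacle to it. Instead, we use the point at which the *expected* number of smaller keys equals $k$. Throughout this section, $k$ is large and $\log p\le L^{1/4}$.

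Let $D=\lceil L\rceil$ and $N=\lceil2k/(pD)\rceil$. For $s=1,\dots,D$, PE $j$ receives $x_{j,s}$ items of weight $u_s=1+s/D$. The $x_{j,s}$ are independent and uniform in $\{N,\dots,2N-1\}$. Multiplying all weights by $D$ makes them integers without changing the sample. The batch has between $2k$ and $5k$ items. It may be preceded by any fixed batches of total weight at most $2k$.

Define

$$\mu(t)=\sum_i\big(1-e^{-w_it}\big),$$

summing over all items, and let $\theta$ solve $\mu(\theta)=k$. The total weight is at most $12k$, and each item of the batch contributes at least $1/4$ to $\mu'$ on $[0,1]$. Therefore

$$k/2\le\mu'\le12k\ \text{ on }[0,1]. \tag{3}$$

Also $\mu(1/12)\le k\le\mu(\ln2)$, so $\theta\in I=[1/12,\ln2]$.

**Lemma 5.** *From its input and its part of a weighted sample, PE 1 can guess $\theta$ within $k^{-1/5}$ with probability $1-o(1)$.*

*Proof.* For the analysis, generate the sample from keys. Put $\gamma=k^{-1/4}$. The number of keys up to $t\le1$ has mean $\mu(t)$ and variance at most $12k$. By (3) and Chebyshev's inequality, the $k$-th smallest key is within $\gamma$ of $\theta$ with probability $1-O(k^{-1/2})$.

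PE 1 has $n_1\ge2k/p$ items in the batch. Let $\mu_1$ be their contribution to $\mu$. The numbers of their keys up to $\theta-\gamma$ and $\theta+\gamma$ are within $\gamma n_1$ of their means with probability $1-O(p/\sqrt k)$. If both events hold, then, because $\mu_1'\ge n_1/4$, the number $Z$ of these items in the sample satisfies

$$\mu_1(\theta-5\gamma)\le Z\le\mu_1(\theta+5\gamma).$$

PE 1 guesses $\mu_1^{-1}(Z)$. ∎

**Lemma 6.** *If $d\le D$ and $\delta'\ge k^{-1/5}$, then $\varepsilon_0(\delta')\le200pD\delta'$ and*

$$\nu(d,\delta,\delta')\le5k\,(50pD\delta')^d\,(4D/\delta)^{d(d-1)/2}.$$

*Proof.* By (3), $|\theta-g|\le\delta'$ implies $|\mu(g)-k|\le12k\delta'$. For $g\in I$, the coefficient of $x_{j,1}$ in $\mu(g)$ is at least $1-e^{-1/12}\ge1/13$. With everything else fixed, at most $312k\delta'+1$ of the $N$ values of $x_{j,1}$ satisfy this condition. The first claim follows.

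For the second claim, fix $x_{j,s}$ for $s>d$, and take a union bound over the at most $5k$ values of $\sum_sx_{j,s}$. Let $\xi=(x_{j,1},\dots,x_{j,d})$. The $d$ conditions then confine $A\xi$ to a fixed cube of side $24k\delta'$, where

$$A_{\ell s}=e^{-u_sg_\ell}=e^{-g_\ell}z_\ell^{\,s},\qquad z_\ell=e^{-g_\ell/D}.$$

Both $e^{-g_\ell}$ and $z_\ell$ are at least $1/2$, and the $z_\ell$ are pairwise at least $\delta/(4D)$ apart. The Vandermonde formula gives

$$|\det A|\ge4^{-d}\big(\delta/(4D)\big)^{d(d-1)/2}.$$

Center a unit cube at each integer solution $\xi$. The entries of $A$ lie in $[0,1]$, so $A$ maps all these cubes into one cube of side $24k\delta'+d\le25k\delta'$. Hence there are at most $(25k\delta')^d/|\det A|$ solutions. Divide by $N^d\ge(2k/(pD))^d$. ∎

These bounds imply that a phase turns $a$ known bits of $\theta$ into only $O(\sqrt{Ka})$ known bits.

**Theorem 7.** *Every weighted sampler with error at most $1/10$ has cost $\Omega(\alpha R\log p)$. This holds even if the weights are integers of size $O(\log k)$ and all are within a factor of two of each other.*

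*Proof.* By Corollary 2 we may assume that $R$ exceeds a large constant. Since $\log L=(2^R-2)\log\lambda$, it follows that $k$ is large and $\log p\le\lambda\le L^{1/4}$. Set $r=\lfloor R/2\rfloor$. Then $3L\le K\le2r\lambda L$, and so, for large $R$,

$$125K/L\le L^{2^{-r-1}}. \tag{4}$$

Define $a_0=\sqrt L$ and $a_{i+1}=5\sqrt{Ka_i}$. This sequence increases, and by (4),

$$a_r=25K\Big(\frac{\sqrt L}{25K}\Big)^{2^{-r}}\le25K\,L^{-2^{-r-1}}\le L/5 .$$

Put $\eta=2^{-\sqrt L}$ and $\varepsilon_i=\varepsilon_i(2^{-a_i})$. Fix $i<r$, and write $a=a_i$, $a'=a_{i+1}$ and $d=\lceil\sqrt{K/a}\,\rceil$. Since $15a\le K\le L^2$, we have $2\le d\le D$, $a'\ge a+1$, and

$$a'\ge3K/d+(d+1)a .$$

Both $50pD$ and $1/\eta$ are at most $2^a$. Lemma 6 therefore gives

$$\log\big(4^K\eta^{-d}\,\nu(d,2^{-a},2^{-a'})\big)\le2K+L+3+d(d+1)a-da'\le L+3-K\le\log\eta .$$

By Lemma 3, $\varepsilon_{i+1}\le p(D\varepsilon_i+2\eta)$. As $\varepsilon_0\le200pD\eta$, we obtain $\varepsilon_r\le200(2pD)^{r+1}\eta$. This is $o(1)$, because

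$$(r+1)\log(2pD)=O(L^{1/4}\log\log L)=o(\sqrt L).$$

By Lemma 5 and $2^{-a_r}\ge k^{-1/5}$, more than $r\tau/10=\Omega(R\log p)$ expected steps are needed. ∎

Observe that the proof of Lemma 5 applies to all ranks from $k$ to $k+k^{2/3}$ simultaneously. So the bound for large $R$ persists if the sample size may vary in this range, in the sense of [8, Section 4.4].

Nor is the difficulty confined to the first batch. Let the $\ell$-th batch be an independent copy of our instance with weights multiplied by $6^\ell$. After rescaling, the earlier batches always have total weight at most $2k$. For large $R$, the bound then holds for every batch, as long as the weights and the stream length fit into a word.

## 5 Matching Algorithms

Both algorithms keep a threshold as in [8] (Section 5.1). They first find an interval on which the relevant keys have well-behaved densities (Section 5.2). Then they predict the position of the next threshold (Section 5.3). The first algorithm closes in on it by interpolation (Section 5.4). The second stops early and finishes with a uniform sample (Section 5.5).

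### 5.1 Maintaining a Threshold

All PEs know a threshold $T$, initially $\infty$. We maintain the invariant that, given all samples and thresholds so far, the keys in the current sample are independent and truncated at $T$.

New items with keys above $T$ are dropped. The other new items and the old sample are the *candidates*. Given the set of candidates, their keys are independent and truncated at $T$. If there are at most $k$ candidates, they form the new sample. Otherwise we need the set $S$ of the $k$ smallest and the $(k+1)$-st smallest key $v$, which we call the *target*.

Given $S$ and $v$, the keys in $S$ are independent and truncated at $v$. The new threshold $T'$ is $v$ rounded down to $3\omega+1$ significant bits, and it is broadcast. Any key in $S$ that exceeds $T'$ is redrawn, truncated at $T'$. This restores the invariant.

Until the first such redraw, the sample consists exactly of the $k$ smallest keys seen. By (1), a given key is redrawn in a given batch with probability at most $2^{-3\omega}$. There are at most $2^\omega$ nonempty batches and $k\le2^\omega$, so the error over the whole stream is at most $2^{-\omega}$. This is the only source of error in either algorithm.

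### 5.2 Finding a Cell

We say that the PEs know a *cell of size $M$* if the following hold.

* They know an interval that contains the target, the number $M$ of *active* keys in it, and the rank $k'$ of the target among these.
* With the interval rescaled to $[0,1]$, and given everything exposed so far, the active keys are independent with densities proportional to $e^{-c_iy}$, where $0<c_i\le1$.

Here $c_i$ is $w_i$ times the length of the interval. The densities lie between $1-c_i/2$ and $1+c_i$, and hence in $[1/2,2]$.

When a step fails, we fall back on *bisection*. We halve the current interval, using one collective per halving to count keys, until only the target remains. In a cell of size $M$, some two keys are within distance $s$ with probability at most $2M^2s$. So the number of halvings has second moment $O(\log^2 2M)$. By the Cauchy–Schwarz inequality,

$$\text{a fallback of probability }q\text{ adds }O(\sqrt q\,\log2M)\text{ expected collectives.} \tag{5}$$

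**Lemma 8.** *With $O(1)$ expected collectives, the PEs find either the target or a cell of size at most $4k+8\omega$.*

*Proof.* Let $T_0=\min(T,2\omega)$. Take a geometric grid with ratio $1+1/(2\omega)$ that descends from $T_0$ to just below $2^{-4\omega}T_0$. It has $O(\omega^2)$ points. We locate the target in the grid by probing $\lceil\omega^{1/4}\rceil$ points at a time, which takes $O(1)$ levels.

A probe asks whether more than $k$ keys lie below a point. So it asks for the sign of a sum $s=\sum_js^{(j)}$ of local integers with $|s^{(j)}|\le2^\omega$. We compute the sign by fingerprinting, following [15, 19]. Let $b=\lceil\sqrt\omega\,\rceil$, and put $s_h=\sum_j\lfloor s^{(j)}/2^h\rfloor$ for $h=0,b,2b,\dots,b^2$. Then

$$s_h\le s/2^h<s_h+p\qquad\text{and}\qquad|s_{b^2}|\le p .$$

Let $h$ be minimal with $|s_h|\le p$. If $h=0$, then $s$ is determined by its residue modulo $4p2^b$. Otherwise $p<|s_{h-b}|<2p2^b$. In that case $s_{h-b}$ has the sign of $s$ and is determined by its residue modulo $4p2^b$.

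To find $h$, test all conditions $|s_h|\le p$ modulo a prime drawn from the first $Cp\omega^2$ primes, with a fresh prime for each level. A test errs only if the prime divides one of $2p+1$ nonzero integers of $O(\omega)$ bits. This excludes $O(p\omega)$ primes. There are $O(\omega)$ tests in total, so for a large constant $C$ all are right with probability at least $1/2$. A level needs $O(1)$ collectives on $O(\omega^{3/4}\log(p\omega))=O(m\log p)$ bits. We verify the result of the search with exact counts and repeat if necessary.

Next we check that the target lies between adjacent grid points $t<t'$, that $M\le4k+8\omega$, and that all active items have $c_i\le1$. Everything so far depends on the keys only through their grid intervals. So we have a cell if the checks pass.

A check can fail only through one of three events.

1. Some key has $w_iv_i>2\omega$. This has probability at most $2^\omega e^{-2\omega}$. Otherwise all keys are at most $T_0$, and active items have $c_i=w_it/(2\omega)\le1$.
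2. Some key lies below the grid. All densities are at most $2^{2\omega}/T_0$, so this has probability at most $2^{-\omega}$.
3. For some adjacent $t<t'$, at most $k$ keys lie below $t$ and more than $4k+8\omega$ lie below $t'$. Given the set of keys below $t'$, each lies below $t$ independently with probability at least $1/2$, by (1). Hoeffding's inequality bounds the probability by $e^{-\omega}$ for each pair.

If a check fails, we double $T_0$ until it exceeds the target and then bisect. By the density bound and the exponential tails, the number of collectives this takes has second moment $O(\omega^2)$. The failure probability is $O(\omega^22^{-\omega})$, so Cauchy–Schwarz bounds the expected contribution by $O(1)$. ∎

From now on, any cell whose size is below a large constant $M_0$ is finished by bisection, using $O(1)$ expected collectives.

### 5.3 Predicting the Target

In a cell, let

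$$F(y)=\frac1M\sum_{i\text{ active}}\frac{1-e^{-c_iy}}{1-e^{-c_i}},$$

and let $y^*$ solve $F(y^*)=k'/M$. On $[0,1]$ we have $F'\ge1/2$ and $|F^{(s)}|\le2$ for all $s$. The PEs approximate $y^*$ by adding up local Taylor polynomials. Early iterations use many short coefficients, and later ones use a few long ones.

**Lemma 9.** *In a cell of size $M\le4k+8\omega$, the PEs can find $y^*$ within $1/M$ using $O(R)$ collectives.*

*Proof.* Let $B=10m\log p=5\lambda L$. Suppose all PEs know $y\in[0,1]$ with $|y-y^*|\le2^{-a}$, where $1\le a<\log M$. Initially $y=1/2$ and $a=1$. Put $a'=\lceil\sqrt{Ba}\,\rceil$ and $d=\lceil(a'+4)/a\rceil$.

Each PE rounds its share of the first $d$ Taylor coefficients of $F$ at $y$ to multiples of $2^{-a'-4}/p$. The shares have $O(d(a'+\log p))=O(B+\sqrt B\log p)=O(B)$ bits, so one collective sums them. On $U=[y-2^{-a},y+2^{-a}]\cap[0,1]$, the resulting polynomial $P$ satisfies

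$$|P-F|\le2\cdot2^{-ad}+2\cdot2^{-a'-4}\le2^{-a'-2}.$$

All PEs choose the least $y'\in U$ with $|P(y')-k'/M|\le2^{-a'-2}$. It exists because $y^*$ qualifies. Then $|F(y')-F(y^*)|\le2^{-a'-1}$, so $|y'-y^*|\le2^{-a'}$.

After $i$ iterations, $a\ge B^{1-2^{-i}}$. This reaches $\log M$ once

$$2^i\ge1+\frac{\log\log M}{\log(B/\log M)}.$$

If $k\ge\omega$, then $\log M\le5L$ and $B/\log M\ge\lambda$, so $O(R)$ iterations suffice. If $k<\omega$, then $\log M\le\log(12\omega)\le\sqrt B$, and one iteration suffices. ∎

### 5.4 Selection by Interpolation

Let $\gamma=M^{-2/5}$, and suppose the PEs know $\hat y$ with $|\hat y-y^*|\le\gamma/2$. A *window step* counts the active keys to the left of and inside $[\hat y-\gamma,\hat y+\gamma]\cap[0,1]$. It succeeds if this window contains the target and at most $5M^{3/5}$ keys. Otherwise we fall back on bisection.

**Lemma 10.** *For $M\ge M_0$, a window step fails with probability $O(M^{-1/5})$. If it succeeds, the window is a cell of size $M'\le M^{2/3}$, and every $c_i$ is multiplied by at most $2\gamma$. If also $M'\ge M_0$, then the new rank divided by $M'$ is a valid $\hat y$ for the next window step.*

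*Proof.* Consider an endpoint of the window other than $0$ or $1$. The expected number of keys below it is at least $M\gamma/4$ away from $k'$, on the correct side, and the variance is at most $M$. The number of keys inside the window has mean and variance at most $4M^{3/5}$. Chebyshev's inequality gives the failure probability.

We expose only whether each key lies to the left of, inside, or to the right of the window. So the keys inside stay independent, with their densities restricted to the window. For $M\ge M_0$ we have $5M^{3/5}\le M^{2/3}$.

In the new cell, $|F(y)-y|\le\max_ic_i\le2M^{-2/5}\le2(M')^{-3/5}$. For $M'\ge M_0$ this is at most $(M')^{-2/5}/2$. Taking $y=y^*$ proves the last claim. ∎

The selection algorithm applies Lemmas 8 and 9. It then performs window steps until $M<M_0$ or $M\le m^{1/4}$. In the second case, one collective counts the keys in each of $M^3$ equal subintervals, which takes $O(m)$ bits. This isolates the target except with probability $O(1/M)$, in which case we bisect.

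Once $M\le p$, the window steps no longer involve all PEs. A prefix sum numbers the $q\le M$ PEs that hold active keys. The $i$-th of them sends its operands to PE $i$, PEs $1,\dots,q$ compute the sums, and the results are sent back. The numbering is updated in the same way. A window step then takes $O(\log M)$ steps. A PE without active keys already knows which of its items are selected, and learns the threshold from the final broadcast.

**Theorem 11.** *Key selection with error at most $2^{-\omega}$ is possible at cost $O(\alpha Q\log p)$.*

*Proof.* Initially $\log M=O(L+\log m)$, and each window step multiplies $\log M$ by at most $2/3$. So $O(Q)$ window steps have $M>\max(p,m^{1/4})$, and each takes $O(\log p)$ steps. The costs of those with $M\le p$ form a geometric series with sum $O(\log p)$. By (5), the fallbacks add $\sum O(M^{-1/10}\log2M)=O(1)$ expected collectives, where the sum is over the successive sizes.

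It remains to check that $R=O(Q)$, to cover the cost of Lemma 9. If $\log(pm)\le\sqrt L$, then $Q\ge\log(2+\sqrt L)$, while $R\le\log(2+\log L)$. Otherwise $p$ or $m$ exceeds $2^{\sqrt L/2}$. For large $L$, either case gives $\lambda\ge\sqrt L$, so $R=O(1)$. ∎

### 5.5 Sampling Without Selection

After two window steps, the active keys are nearly uniform. A sampler can make them exactly uniform and then dispense with their values.

The algorithm applies Lemmas 8 and 9 and performs two window steps, with the same fallbacks as before. Each active item with rescaled key $y$ is then *marked* independently with probability $e^{-c_i(1-y)}$. If some active item is unmarked, we bisect.

If all are marked, we discard the active keys. Let $M_2$ be their number and $k'$ the rank of the target among them. The PEs draw a uniform sample of $k'-1$ active items. They do so by summing item counts up a binary tree and splitting the sample size with hypergeometric variates on the way down [18, Section 4.3]. This takes $O(\log p)$ steps. The chosen items and all candidates to the left of the cell form $S$.

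PE 1 draws the rescaled target from the $\mathrm{Beta}(k',M_2-k'+1)$ distribution and broadcasts $T'$ as in Section 5.1. Finally, all keys in $S$ are drawn afresh, truncated at $T'$.

**Theorem 12.** *Weighted sampling with error at most $2^{-\omega}$ is possible at cost $O(\alpha R\log p)$.*

*Proof.* The density of a key times its marking probability is constant on the cell. So, given that all active items are marked, their keys are independent and uniform. The $k'-1$ smallest then form a uniformly random subset. This subset is independent of the $k'$-th smallest value, which has the stated Beta distribution.

Hence $(S,v)$ has the same distribution as in Section 5.1, and the fresh keys satisfy the invariant. The sequence of samples and thresholds therefore has the same distribution as there, and the error is at most $2^{-\omega}$.

Let $M$, $M_1$ and $M_2$ be the successive cell sizes. By Lemma 10, some item is unmarked with probability at most

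$$\sum_ic_i\le5M_1^{3/5}\cdot2M^{-2/5}\cdot2M_1^{-2/5}\le20M^{-1/5}.$$

By (5), all fallbacks together add $O(1)$ expected collectives. Lemma 9 uses $O(R)$ collectives, and everything else takes $O(\log p)$ expected steps. ∎

## 6 Conclusions

We have determined the communication time of a worst-case mini-batch in the synchronous single-ported model, both for the selection step of [8] and for weighted sampling by any method. Selection can match the cost of a single reduction exactly when $k\le(pm)^{O(1)}$. Sampling can do so exactly when $\lambda\ge(\log k)^{\Omega(1)}$. For fixed $p$ and $m=\Theta(\log k)$, avoiding selection lowers the number of start-ups from $\Theta(\log\log k)$ to $\Theta(\log\log\log k)$.

The factors $Q$ and $R$ are small at realistic sizes, and we make no claim about practical speed. Our algorithms visit every reservoir item in every batch, so they can do much more local work than that of [8]. It remains open whether its local work bound can be combined with optimal communication time. The absence of collisions enters the lower bounds only through Lemma 1, and it would be interesting to know how much of the factor $\log p$ survives when colliding messages are queued.
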